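# Discarded Heads Precondition Progressive Training of Linear and Residual ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive training adds blocks to a network one at a time. In ProgFed, each sub-model receives a new random head, which is thrown away when the next block arrives. We prove that discarding these heads can reduce the number of communication rounds exponentially, because the blocks accumulate a preconditioner from them.

Our main result concerns deep linear networks with scalar output and input dimension $d$, trained by normalized gradient descent with full client participation and prescribed hyperparameters. For every convex loss, smooth or not, progressive training reaches relative error $\epsilon$ in $\mathrm{poly}(d,\log\kappa)+O(d^3/\epsilon^2)$ rounds, where $\kappa$ measures conditioning. With the perceptron loss, it separates $n$ examples of margin $\gamma$ in $\mathrm{poly}(d,\log(n/\gamma))$ rounds. In contrast, end-to-end training and growth that keeps the head can need $\gamma^{-2}/\mathrm{poly}(d,\log(1/\gamma))$ rounds, under a small-step budget that progressive training can also meet.

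For residual ReLU blocks, the square loss and linearly independent input features, a variant that trains only the newest block under a fixed random head has round complexity logarithmic in the condition number. This holds for FedAvg with local steps, client sampling and any partition of the data.

## 1. Introduction

Communication is a principal cost of federated learning (McMahan et al., 2017). ProgFed (Wang et al., 2022) reduces it by training a sequence of increasingly deep sub-models, each with a temporary head. The intended saving is that early rounds are cheap. Accordingly, the analysis of Wang et al. aims to show that progressive training does not need many more rounds than end-to-end training.

Their experiments suggest that more is happening. On several tasks, the progressively trained model is more accurate after the same number of rounds, even though its predictor was repeatedly reset. This raises the question of what a network retains from a head that has been thrown away.

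We answer this question for linear blocks. Suppose a stage starts at the random predictor $w_{\rm start}$ and ends at $w_{\rm end}$. Then the Gram matrix of the product of the blocks changes by approximately a multiple of

$$w_{\rm end}w_{\rm end}^\top-w_{\rm start}w_{\rm start}^\top. \tag{1}$$

If the head is kept, each stage starts where the previous one ended, and these terms cancel in pairs. If the head is redrawn, the negative terms average to a uniform shrinkage, while the positive terms accumulate. The blocks thus store a moving average of the discarded solutions. We prove that this average is a good preconditioner for every convex loss.

**Table 1.** Dependence of guarantees on conditioning. Each row uses the condition number of its own setting.

| Method | Setting | Dependence |
|---|---|---|
| Randomized progressive training (Szlendak et al., 2023) | smooth, strongly convex | $\kappa$ |
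| End-to-end (Du & Hu, 2019) | wide linear networks, square loss | $\kappa$ |
| Stacking (Agarwal et al., 2024) | linear networks, smooth, strongly convex, near the optimum | $\sqrt\kappa$ |
| Discarded heads (Theorem 3.2) | linear networks, any convex loss | $\log^4\kappa$ |
| Discarded heads (Theorem 4.2) | ReLU blocks, square loss, independent features | $\log\kappa$ |

Our contributions are the following.

- For linear blocks and normalized full gradients, we prove a global guarantee for every convex loss. Conditioning enters only through an additive polylogarithmic term (Theorem 3.2 and Corollary 3.3).
- In the small-step regime, we show that discarding the head causes the speedup. Without it, the same network and optimizer can need exponentially more rounds (Theorem 4.1).
- For the square loss and linearly independent features, we establish the effect for a variant with ReLU blocks and FedAvg on arbitrarily heterogeneous clients (Theorem 4.2).

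## 2. Related Work

**Progressive training.** The theorem of Wang et al. (2022) bounds gradient norms in terms of an alignment factor and a norm discrepancy, neither of which it controls. Szlendak et al. (2023) criticize that analysis and study a randomized proxy through coordinate descent. Agarwal et al. (2024) show that initializing a block from its predecessor emulates Nesterov acceleration, in a model of stagewise training of linear networks. These guarantees remain polynomial in the conditioning. Function-preserving growth (Chen et al., 2016) is designed to avoid the reset that we find useful.

**Depth as a preconditioner.** Arora et al. (2018) describe the preconditioner induced by end-to-end training of linear networks. Identity (1) is a perturbative form of the balancedness law found there and in Du et al. (2018). Agarwal et al. (2021) show that random nonlinear layers improve the conditioning of wide networks before training. Our blocks start as scaled isometries, so any improvement here is learned.

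**Resetting heads.** Alabdulmohsin et al. (2021) observe larger margins after layer-wise reinitialization, and Frati et al. (2023) observe better transfer after last-layer resets. Training the body under a fixed random head was proposed for federated learning by Oh et al. (2022).

**Rescaling algorithms.** The closest algorithmic ancestor is the rescaled perceptron of Dunagan & Vempala (2008); see also Dadush et al. (2020). It improves a random vector to a nearly feasible one and then explicitly stretches space along it. Lemma A.4 builds on their observation that such improvement preserves correlation with a feasible point. Rounding by the second moments of good points appears in Bertsimas & Vempala (2004), and moving averages of outer products appear in covariance matrix adaptation (Hansen & Ostermeier, 2001).

Explicit rescaling and cutting-plane methods have much better exponents than ours. Our contribution is to show that a network training heuristic performs such a rescaling through its gradient updates alone.

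## 3. Progressive Training with Discarded Heads

### 3.1 Method

**Model structure.** The sub-model of stage $s$ is

$$\mathcal M^s(x)=g^\top Px,\qquad P=W_s\cdots W_1,$$

with blocks $W_j\in\mathbb R^{d\times d}$ and head $g\in\mathbb R^d$. Its predictor is $w=P^\top g$. The objective $f(w)$ is the average of the clients' losses. The input $x$ may be the output of any fixed feature map.

**Training of sub-models.** All active blocks are trained together with the head. Block $j$ has learning-rate multiplier $\theta^{s-j}$, for any fixed $\theta\in[0,1/2]$. The choice $\theta=0$, with $0^0=1$, freezes the old blocks as in the warm-up phase of ProgFed. Given a head scale $\sigma$, put

$$c_s=\sigma^2\sum_{k=0}^{s-1}\theta^k\in[\sigma^2,2\sigma^2],\qquad \alpha_1=1,\qquad \alpha_{s+1}^2=1+\tfrac34c_s .$$

**Algorithm 1.** For $s=1,\dots,S$:

1. Append $W_s=\alpha_sO_s$, where $O_s$ is any orthogonal matrix, random or not.
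2. Discard the old head. Draw $g$ uniformly from the sphere of radius $\sigma\sqrt d$.
3. If $s<S$, run $T$ rounds. In each round, average the clients' gradients and update simultaneously
$$g\leftarrow g-\sigma\eta\frac{\nabla_g}{\|\nabla_g\|},\qquad W_j\leftarrow W_j-\sigma\eta\,\theta^{s-j}\frac{\nabla_{W_j}}{\|\nabla_g\|}\quad(j\le s).$$
4. If $s=S$, run $T'$ rounds that update only the head, with $\eta'$ in place of $\eta$.

A round with $\nabla_g=0$ makes no update. The head gradient and the current weights determine all other gradients. Hence, with shared initializations, a round needs only $d$ numbers per client in each direction.

### 3.2 Convergence Analysis

**Assumption 3.1 (Convexity).** The function $f:\mathbb R^d\to\mathbb R$ is convex. The gradients of each round are obtained by the chain rule from one arbitrary subgradient of $f$ at the current predictor.

We assume no smoothness and no similarity between clients.

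**Notation.** Fix a comparator $z$ with $\Delta:=f(0)-f(z)>0$. Define

$$G=\max_{\|w\|\le1}f(w)-f(0),\qquad \kappa=\max\{1,\ \|z\|,\ G/\Delta\}.$$

Let $C$ be a sufficiently large absolute constant, and let $\rho=1/(10\sqrt d)$. Given $\Lambda\ge1$, set

$$\ell=Cd^{3/2},\quad \xi=\frac1{C^2\Lambda},\quad \sigma^2=\frac{\xi}{\ell^4},\quad S=1+\Big\lceil\frac{C\Lambda}{\sigma^2}\Big\rceil,\quad T\ge\frac{\ell^4}{\xi^2},\quad \eta=\frac\ell T. \tag{2}$$

**Theorem 3.2.** *Suppose Assumption 3.1 holds, $\Lambda\ge\log(3d\kappa)$ and $\epsilon\in(0,1)$. Run Algorithm 1 with (2), $\eta'=\epsilon\rho/2$ and a suitable $T'=O(d^3/\epsilon^2)$. With probability at least $0.9$, some iterate satisfies*

$$f(w)-f(z)\le\epsilon\,\big(f(0)-f(z)\big).$$

*If $z$ minimizes $f$, such an iterate occurs in the last stage. With the smallest admissible $T$, the total number of rounds is*

$$O\big(d^{12}\Lambda^4+d^3/\epsilon^2\big).$$

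The usual bound for the subgradient method multiplies $1/\epsilon^2$ by $(\mathrm{Lip}(f)\,\|z\|/\Delta)^2$. Here the multiplier depends only on the dimension. The first $S-1$ stages do not depend on $\epsilon$, so the same features serve every target accuracy.

For classification, write $\bar x_i=y_ix_i$ with $y_i=\pm1$. The perceptron loss is

$$f(w)=\frac1n\sum_{i=1}^n\big(-\langle w,\bar x_i\rangle\big)_+ .$$

We use its subgradient $-\frac1n\sum_{i:\langle w,\bar x_i\rangle\le0}\bar x_i$. A predictor *separates* the data if $\langle w,\bar x_i\rangle>0$ for all $i$.

**Corollary 3.3.** *Suppose $\|x_i\|\le1$ and some unit vector $z$ has $\langle z,\bar x_i\rangle\ge\gamma>0$ for all $i$. Let $\Lambda\ge\log(3dn/\gamma)$. Run Algorithm 1 on the perceptron loss with (2), $0<\eta'\le\rho$ and $T'>625d^2/(\eta'\rho)$. With probability at least $0.9$, an iterate of the last stage separates the data. The same holds if every gain $\alpha_s$ is replaced by $1$.*

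Every threshold function on the Boolean cube has margin $2^{-O(d\log d)}$ after a bias coordinate is added (Muroga, 1971). Hence Algorithm 1 fits any $n$ examples labeled by such a function in $\mathrm{poly}(d,\log n)$ rounds.

## 4. Communication Efficiency and Compatibility

### 4.1 Comparison between Update Strategies

We now remove the redrawing of the head. A *head-keeping run with $S$ phases* starts from any number of orthogonal blocks and an independent head $g_0$, uniform on a sphere. In round $t$, the head and each block take a gradient step with rate $\lambda_t\theta_j$.

The common factor $\lambda_t\ge0$ is arbitrary and may be adaptive. The multipliers $\theta_j\ge0$ are constant on each of $S$ consecutive intervals of rounds. We measure a step by

$$\delta_t=\frac{\|g_{t+1}-g_t\|}{\|g_0\|}+\sum_j\|W_{j,t+1}-W_{j,t}\|_F .$$

This class contains end-to-end training, which has one phase. It contains function-preserving growth, since a block not yet added is an identity matrix with multiplier zero. It also contains schedules that update selected blocks through the final head, like the Layerwise and Partial baselines of Wang et al. (2022).

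**Theorem 4.1.** *There are absolute constants $\beta_0,\beta_1>0$ with the following property. For every $d\ge2$ and $\gamma\in(0,1)$, there are $d$ examples in the unit ball with margin at least $\gamma/(8\sqrt d)$ such that, with probability $1-O(e^{-\beta_1d})$ over $g_0$, every head-keeping run on the perceptron loss with $S$ phases and*

$$\sum_t\delta_t^2\le(\beta_0/S)^2 \tag{3}$$

*fails to separate the data in its first $(\beta_0/(S\gamma))^2$ rounds.*

Algorithm 1 with unit gains can satisfy (3). Its gradient steps have

$$\sum_t\delta_t^2=O\big(S\ell^2/T+T'\eta'^2/d\big),$$

by the update bounds in the proof of Lemma A.1. It suffices to take $T$ a large multiple of $S^3\ell^2$, $\eta'$ a small multiple of $S^{-2}d^{-3/2}$, and the smallest $T'$ allowed by Corollary 3.3. The algorithm then succeeds in $\mathrm{poly}(d,\log(1/\gamma))$ rounds.

If step 2 is omitted after the first stage, the same algorithm becomes a head-keeping run. For $\gamma=2^{-d}$, the comparison under budget (3) is therefore between $\mathrm{poly}(d)$ rounds and $4^d/\mathrm{poly}(d)$ rounds.

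### 4.2 Compatibility with ReLU Blocks and FedAvg

**Model structure.** Let $n$ examples be divided arbitrarily among $N\le n$ clients, with label vector $y\in\mathbb R^n$ and $\|y\|\le1$. A fixed input layer maps the examples to linearly independent vectors in $\mathbb R^m$. In this subsection, $\kappa$ is the condition number of their Gram matrix.

Stage $s$ first multiplies all features by one scalar, so that their squared norms sum to one. It then appends the block

$$h\mapsto h+A_s\phi_s(h),\qquad \phi_s(h)=\big(\mathrm{relu}(O_sh),\ \mathrm{relu}(-O_sh)\big),$$

where $O_s$ is orthogonal and $A_s\in\mathbb R^{m\times2m}$ starts at zero.

**Training.** Each stage draws a new head uniformly from the sphere of radius $R$, keeps it fixed, and trains only $A_s$. In each round, a uniformly random subset of clients of any fixed positive size is active. Each active client takes $J\ge1$ gradient steps of size $1/(JR^2)$ on half its sum of squared errors, and the server averages the updates.

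For a sufficiently large absolute integer $C$, set

$$m\ge Cn^2,\qquad T=CNn^2,\qquad R^2=CnmT^2,\qquad \bar S=\lceil Cmn\log(2\kappa)\rceil .$$

Draw the depth $S$ uniformly from $\{1,\dots,\bar S\}$. Each stage before the last has an independent length, uniform on $\{0,\dots,T-1\}$.

**Theorem 4.2.** *In this setting, let $\epsilon\in(0,1)$. With probability at least $0.9$, the sum of squared errors is at most $\epsilon$ after $O(N^2n^4\log(m/\epsilon))$ rounds of the last stage. The total number of rounds is*

$$O\big(Nmn^3\log(2\kappa)+N^2n^4\log(m/\epsilon)\big).$$

## 5. Discussion

The results count rounds in exact arithmetic. Their polynomial factors are large, and they use far more stages than the experiments of Wang et al. (2022). They establish a mechanism, but they do not show that it accounts for those experiments.

Each theorem also departs from the original ProgFed. Theorem 3.2 uses normalized full gradients, decaying layer-wise rates, a prescribed gain and a head-only final stage. Theorem 4.2 allows FedAvg and nonlinear blocks, but it fixes each head and the old blocks. It also assumes that the input features can already interpolate the labels.

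Theorem 4.1 concerns only runs that satisfy (3). Larger accumulated steps can change the balance between layers, and we make no claim about that regime.

## 6. Conclusion

A discarded head leaves a lasting change in the blocks beneath it. For linear networks, these changes form a preconditioner for any convex loss, and in the small-step regime they separate progressive training exponentially from training that keeps its head. A related effect holds for ReLU blocks under FedAvg. Extending the guarantee for general convex losses to jointly trained nonlinear blocks remains open.

## Appendix A. Proofs

Constants hidden by $O(\cdot)$ in error estimates are absolute and independent of $C$. For matrices, $O(\cdot)$ bounds the Frobenius norm. We write $\|v\|_M^2=v^\top Mv$.

### A.1 Proof of Theorem 3.2

Let $B_s=\sigma P$ at the start of stage $s$, after $W_s$ has been appended. Put $\Sigma_s=B_s^\top B_s$ and $\mu=\sigma^2\ell^2=\xi/\ell^2$. Within a stage, abbreviate $B=B_s$, $c=c_s$ and $\alpha=\alpha_{s+1}$.

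Write the predictors of the stage as $w_t=B^\top u_t$. Given the past, $u_0$ is uniform on the sphere of radius $\sqrt d$, so $\mathbb E\,u_0u_0^\top=I$.

Let $-b_t$ be the subgradient used in round $t$. Put $a_t=Bb_t/\|Bb_t\|$, with $a_t=0$ if $b_t=0$. Convexity gives

$$f(B^\top q)\le f(w_t)\ \Longrightarrow\ \langle a_t,q-u_t\rangle\ge0. \tag{4}$$

Suppose $f(B^\top\cdot)<f(w_t)$ on the ball of radius $r$ about $q$. Then $a_t\ne0$, and (4) applied to $q-ra_t$ gives

$$\langle a_t,q-u_t\rangle\ge r. \tag{5}$$

Finally, let $\bar w_s=B^\top\bar u$ be an iterate of least loss among $w_0,\dots,w_T$.

**Lemma A.1 (One stage).** *In each stage $s<S$, the following hold.*

*(a) $\|u_t\|\le3\ell$ and $u_{t+1}=u_t+\eta a_t+O(\mu\eta)$.*

*(b) For every $q$,*
$$\|u_T-q\|^2\le\|u_0-q\|^2-2\eta\sum_{t<T}\langle a_t,q-u_t\rangle+O(\xi)(1+\|q\|).$$

*(c) For $u=u_T$, and also for $u=\bar u$, there is a symmetric $E=O(\xi)$ with*
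$$\Sigma_{s+1}=\alpha^2B^\top\big(I+c(uu^\top-u_0u_0^\top+E)\big)B.$$

*Proof.* The head travels at most $\sigma\ell$ in a stage, so $\|g\|\le2\sigma\ell$. Put $k=s-j$, $U_j=W_s\cdots W_{j+1}$ and $V_j=U_jW_j$. Let $\tilde a=Pb_t/\|Pb_t\|$, or $\tilde a=0$ if $b_t=0$. The head moves by $\sigma\eta\tilde a$, and block $j$ moves by

$$D_j=\sigma\eta\,\theta^k\,U_j^\top g\,\tilde a^\top V_j^{-\top}.$$

We first show by induction over rounds that all singular values of all blocks lie in $[e^{-20\mu},e^{20\mu}]$. We have $e^{80\mu}\le4/3$ and $\sigma^2\eta\ell=\mu/T$. So the induction hypothesis gives

$$\|D_j\|_F\le\frac{2\mu}T\,2^{-k}e^{20\mu(2k+1)}\le\frac{8\mu}{3T}\Big(\frac23\Big)^k.$$

Summing over $T$ rounds and all $k\ge0$, a block moves by at most $8\mu$ during its lifetime. Its initial singular values lie in $[1,1+\mu]$, which closes the induction.

Expanding the product of the updated blocks gives $P_{t+1}=(I+Y_s)\cdots(I+Y_1)P_t$, where

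$$Y_j=U_jD_jV_j^{-1}=\sigma\eta\,\theta^k\,U_jU_j^\top g\,\tilde a^\top(V_jV_j^\top)^{-1}.$$

The matrix $Y_j$ differs from $\sigma\eta\theta^kg\tilde a^\top$ by at most $(2\mu/T)\,2^{-k}(e^{80\mu(k+1)}-1)$. These errors sum to $O(\mu^2/T)$. Also $\sum_j\|Y_j\|_F=O(\mu/T)$. Hence

$$P_{t+1}=\big(I+c\eta\,(g_t/\sigma)\,\tilde a^\top+O(\mu^2/T)\big)P_t.$$

Write $P_t=(I+X_t)P_0$. Then $X_t=O(\mu)$ and $\tilde a=a_t+O(\mu)$. Moreover, $u_t=(I+X_t)^\top g_t/\sigma=g_t/\sigma+O(\mu\ell)$, so $\|u_t\|\le3\ell$. Substituting,

$$X_{t+1}-X_t=c\eta\,u_ta_t^\top+O(\mu^2/T). \tag{6}$$

Part (a) now follows from

$$u_{t+1}-u_t=\eta(I+X_{t+1})^\top\tilde a+(X_{t+1}-X_t)^\top g_t/\sigma .$$

For (b), expand $\|u_{t+1}-q\|^2$ using (a), and sum over $t$. The total error is $O(\mu\ell(\ell+\|q\|)+\ell^2/T)=O(\xi)(1+\|q\|)$.

For (c), part (a) gives

$$u_Tu_T^\top-u_0u_0^\top=\eta\sum_{t<T}(u_ta_t^\top+a_tu_t^\top)+O(\xi).$$

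Combining this with (6) and $\mu^2\le c\xi$ yields

$$(I+X_T)^\top(I+X_T)=I+c\big(u_Tu_T^\top-u_0u_0^\top+O(\xi)\big).$$

This proves (c) for $u=u_T$.

By (4) and (a),

$$\|u_{t+1}-\bar u\|\le\sqrt{\|u_t-\bar u\|^2+\eta^2}+O(\mu\eta).$$

Induction from the round in which $u_t=\bar u$ gives $\|u_T-\bar u\|\le\eta\sqrt T+O(\mu\ell)=O(\xi/\ell)$. Therefore $u_Tu_T^\top=\bar u\bar u^\top+O(\xi)$. ∎

Define the moving average of past solutions by

$$H_1=\Sigma_1=\sigma^2I,\qquad H_{s+1}=\alpha_{s+1}^2\big((1-c_s)H_s+c_s\bar w_s\bar w_s^\top\big).$$

**Lemma A.2 (The blocks store the moving average).** *With probability at least $0.95$, $\ \tfrac12H_s\preceq\Sigma_s\preceq\tfrac32H_s$ for all $s\le S$.*

*Proof.* Let $M_s=H_s^{-1/2}(\Sigma_s-H_s)H_s^{-1/2}$, so that $M_1=0$. By Lemma A.1(c),

$$\Sigma_{s+1}-H_{s+1}=\alpha^2\big((1-c)(\Sigma_s-H_s)+cB^\top(I-u_0u_0^\top+E)B\big).$$

If $H'\succeq H\succ0$, then $H'^{-1/2}H^{1/2}$ is a contraction. Since $H_{s+1}\succeq\alpha^2(1-c)H_s$, we obtain, with $F=BH_s^{-1/2}$,

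$$\|M_{s+1}\|_F\le\Big\|M_s+\frac c{1-c}F^\top(I-u_0u_0^\top+E)F\Big\|_F .$$

Suppose $\|M_s\|_F\le1/2$, so that $\|F\|^2\le3/2$. The matrix $I-u_0u_0^\top$ has conditional mean zero and Frobenius norm at most $d$. Thus

$$\mathbb E\big[\|M_{s+1}\|_F^2\mid\text{past}\big]\le\|M_s\|_F^2+O(c\xi+c^2d^2)=\|M_s\|_F^2+O(\sigma^2\xi).$$

Stop the process when $\|M_s\|_F$ first exceeds $1/2$. By Markov's inequality, this happens by stage $S$ with probability $O(S\sigma^2\xi)=O(1/C)$. ∎

**Lemma A.3 (A large ball of low loss).** *On the event of Lemma A.2, there is $q_S$ with $\|q_S\|\le1$ such that*

$$f(B_S^\top u)\le f(0)+Ge^{-C\Lambda/16}\qquad\text{whenever }\|u-q_S\|\le\rho .$$

*Proof.* The function $h=(f-f(0))_+$ is convex and vanishes at $0$. Define

$$J_1=G,\qquad J_{s+1}^2=(1-c_s/4)J_s^2+2c_sh(\bar w_s)^2.$$

We claim that $H_s=\sum_kp_kv_kv_k^\top$ for some vectors $v_k$ and weights $p_k\ge0$ with

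$$\sum_kp_k\le8,\qquad\sum_kp_kh(v_k)^2\le J_s^2.$$

For $s=1$, take $v_k=\sigma\sqrt d\,e_k$ and $p_k=1/d$. The inductive step follows from $\alpha^2(1-c)\le1-c/4$ and $\alpha^2c\le2c$.

Fix $s$ and write $H=H_s$. Put $n_k=\|v_k\|_{H^{-1}}$, so that $\sum_kp_kn_k^2=d$. By Cauchy–Schwarz, $v=\sum_kp_kn_kv_k$ has $\|v\|_{H^{-1}}\le\sqrt d$. Whenever $\|e\|_{H^{-1}}\le1$,

$$v+e=\sum_kp_k\big(n_k+v_k^\top H^{-1}e\big)v_k .$$

The $k$th coefficient lies in $[0,2p_kn_k]$, so the coefficients sum to at most $2\sqrt{8d}$. Hence $(v+e)/(8\sqrt d)$ is a convex combination of $0$ and the $v_k$. Convexity and Cauchy–Schwarz give

$$h\Big(\frac{v+e}{8\sqrt d}\Big)\le\frac{2\sum_kp_kn_kh(v_k)}{8\sqrt d}\le\frac{J_s}4 .$$

Put $q_s=B_s^{-\top}v/(8\sqrt d)$. Since $\tfrac12H\preceq\Sigma_s\preceq\tfrac32H$, we have $\|q_s\|\le1$, and $h(B_s^\top u)\le J_s/4$ whenever $\|u-q_s\|\le\rho$.

Suppose $s<S$ and $h(\bar w_s)>J_s/4$. Then (5) holds in every round of the stage, with $q=q_s$ and $r=\rho$. Lemma A.1(b) gives

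$$2\ell\rho\le(\sqrt d+1)^2+O(\xi)\le5d .$$

This contradicts $2\ell\rho=Cd/5$. So $h(\bar w_s)\le J_s/4$, and $J_{s+1}^2\le(1-c_s/8)J_s^2$. The lemma follows from $\sum_{s<S}c_s\ge C\Lambda$. ∎

**Lemma A.4 (The comparator comes within reach).** *Let $r_s=\|B_s^{-\top}z\|$. Let $\mathcal A_s$ be the event that no iterate before stage $s$ has loss below $f(z)$. If $\|z\|\le\kappa$ and $\Lambda\ge\log(3d\kappa)$ for some $\kappa\ge1$, then $\Pr(\mathcal A_S\text{ and }r_S>23d)\le0.05$.*

*Proof.* Fix $s<S$. Put $q=B^{-\top}z$, $r=r_s$ and $\zeta=\langle q,u_0\rangle$. On $\mathcal A_{s+1}$, (4) and Lemma A.1(b) imply

$$\langle q,u_T\rangle\ge\zeta-d-O(\xi)r,$$

and hence

$$\langle q,u_T\rangle^2\ge\zeta_+^2-2\zeta_+\big(d+O(\xi)r\big).$$

Invert the identity in Lemma A.1(c) to first order. The remainder is $O(c^2\ell^4)=O(c\xi)$. On $\mathcal A_{s+1}$, this gives

$$\alpha^2r_{s+1}^2\le(1+O(c\xi))r^2+c(\zeta^2-\zeta_+^2)+2c\zeta_+\big(d+O(\xi)r\big).$$

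The right side is nonnegative, so it also bounds $\alpha^2r_{s+1}^2\mathbf 1_{\mathcal A_{s+1}}$. By symmetry, $\mathbb E(\zeta^2-\zeta_+^2)=r^2/2$ and $\mathbb E\zeta_+\le r/2$. Since $\alpha^2=1+3c/4$, on $\mathcal A_s$ we get

$$\mathbb E\big[r_{s+1}^2\mathbf 1_{\mathcal A_{s+1}}\mid\text{past}\big]\le(1-c/5)r^2+cdr\le(1-c/10)r^2+\tfrac52cd^2 .$$

Iterating from $r_1\le\kappa/\sigma$, and using $\sigma^{-2}=C^6d^6\Lambda$,

$$\mathbb E\big[r_S^2\mathbf 1_{\mathcal A_S}\big]\le25d^2+e^{-C\Lambda/10}\kappa^2/\sigma^2\le26d^2 .$$

Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.2.* If $\mathcal A_S$ fails, an earlier iterate already has loss below $f(z)$. This cannot happen when $z$ is a minimizer. Outside an event of probability $0.1$, we may therefore assume that $r_S\le23d$ and that Lemma A.3 applies. Note that $Ge^{-C\Lambda/16}\le\Delta$.

Consider the ball of radius $r=\epsilon\rho/2$ about

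$$q=(1-\epsilon/2)B_S^{-\top}z+(\epsilon/2)q_S.$$

By convexity, $f(B_S^\top\cdot)\le f(z)+\epsilon\Delta$ on this ball. Also $\|u_0-q\|\le25d$.

In the last stage, $u_{t+1}=u_t+\eta'a_t$ exactly. Whenever (5) holds and $\eta'\le r$,

$$\|u_{t+1}-q\|^2\le\|u_t-q\|^2-\eta'r. \tag{7}$$

So (5) must fail within $1+625d^2/(\eta'r)=O(d^3/\epsilon^2)$ rounds. At that round, $f(w_t)\le f(z)+\epsilon\Delta$.

Finally, $S$ and the smallest admissible $T$ are both at most a constant times $d^6\Lambda^2$. ∎

### A.2 Proof of Corollary 3.3

*Proof.* Lemmas A.1–A.4 do not use $\Delta>0$. Here $f(0)=f(z)=0=\min f$, $G\le1$ and $\|z\|=1$. With probability at least $0.9$, we therefore have $r_S\le23d$, and $f<\gamma/n$ on the ball of Lemma A.3.

Every predictor $w$ from that ball satisfies $\langle w,\bar x_i\rangle>-\gamma$ for all $i$. Hence every point of the ball of radius $\rho$ about $q=B_S^{-\top}z+q_S$ gives a separator.

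If $w_t$ does not separate the data, then $\langle b_t,w_t\rangle\le0$, whereas $\langle b_t,w\rangle>0$ for every separator $w$. Thus (5) holds with $r=\rho$, and (7) bounds the number of such rounds.

For unit gains, include the factor $\alpha_1\cdots\alpha_s$ in the definitions of $B_s$ and $w_t$. The chosen subgradient is invariant under positive scaling of $w_t$, so the run is unchanged. The proof of Lemma A.1 needs only that the initial singular values lie in $[1,1+\mu]$. All four lemmas therefore remain valid. ∎

### A.3 Proof of Theorem 4.1

*Proof.* Take

$$\bar x_i=\tfrac12(\gamma e_i+e_d)\quad(i<d),\qquad \bar x_d=-\tfrac14e_d .$$

The vector $(1,\dots,1,-\gamma/2)$ certifies the stated margin. Every separator has $w_d<0$, and hence $w_i>0$ for all $i<d$.

**Coordinates.** Let $\chi=(g/\|g_0\|,W_1,W_2,\dots)$, and let $\|\chi\|_1$ be the sum of the Frobenius norms of its components. Put $\psi(\chi)=w/\|g_0\|$ and $\varphi=\psi_d$.

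The vector $\psi(\chi_0)$ is uniform on the unit sphere. By concentration on the sphere, with probability $1-O(e^{-\beta_1d})$ we have $|\varphi_0|\le\beta_0$, and the negative part of its first $d-1$ coordinates has norm at least $1/2$. Assume this event.

Let $\mathcal U=\{\|\chi-\chi_0\|_1\le1/10\}$. Multilinearity gives two facts on $\mathcal U$.

- We have $\|\psi-\psi(\chi_0)\|\le e^{0.1}-1$. So no point of $\mathcal U$ separates the data.
- For a unit vector $e$, each component gradient $\nabla_j\langle e,\psi\rangle$ has norm in $[0.9,1.11]$ and is $O(1)$-Lipschitz in $\|\cdot\|_1$.

Put $\beta=\beta_0/S$. We may assume $\gamma\le\beta$, since otherwise only the initial iterate is at issue. We show by induction that $\|\chi_t-\chi_0\|_1\le1/20$ for $t\le\beta^2/\gamma^2$. Each step has length at most $\beta\le1/20$, so the next iterate lies in $\mathcal U$ and the estimates below apply to it.

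**Gradient directions.** Suppose $k$ of the first $d-1$ examples have $\langle w,\bar x_i\rangle\le0$. Twice the sum of all such examples has last coordinate $k$ or $k-1/2$. Its other coordinates have norm $\gamma\sqrt k$. After positive rescaling, the negative subgradient is therefore

$$b_t=\tau_te_d+b_t',\qquad\tau_t=\pm1,\quad b_t'\perp e_d,\quad\|b_t'\|\le2\gamma .$$

If $|\varphi_t|>2\gamma$, then $\tau_t=-\operatorname{sign}\varphi_t$.

Component $j$ moves by $\eta_t\pi_j\nabla_j\langle b_t,\psi\rangle$, where $\eta_t\ge0$ and $\pi$ is a probability vector that is fixed within a phase. Since $\delta_t\ge0.9\eta_t$, (3) and Cauchy–Schwarz give

$$\sum_t(\eta_t^2+\gamma\eta_t)=O(\beta^2). \tag{8}$$

Put $\omega=\sum_j\pi_j\|\nabla_j\varphi\|^2\in[0.8,1.3]$ and $V=(\pi_j\nabla_j\varphi)_j/\omega$. For fixed $\pi$, the field $V$ is bounded and Lipschitz in $\|\cdot\|_1$, with absolute constants. We have

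$$\chi_{t+1}-\chi_t=\tau_t\eta_t\omega V+O(\gamma\eta_t),\qquad\varphi_{t+1}-\varphi_t=\tau_t\eta_t\omega+O(\gamma\eta_t+\eta_t^2). \tag{9}$$

**Displacement.** Let $t_0$ be the first round with $|\varphi_t|\le3\beta$, if there is one. Before $t_0$, each step reduces $|\varphi|$ by at least $\eta_t/2$ without changing its sign. The displacement over these rounds is therefore $O(|\varphi_0|)$.

From $t_0$ on, (9) and $\tau_t\varphi_t\le-|\varphi_t|+4\gamma$ give

$$\varphi_{t+1}^2\le\varphi_t^2-\eta_t|\varphi_t|+O(\gamma\eta_t+\eta_t^2).$$

By (8), $\varphi_t=O(\beta)$ and $\sum_{t\ge t_0}\eta_t|\varphi_t|=O(\beta^2)$.

Within a phase, (9) shows that one step changes $\chi-\varphi V$ by $O(\gamma\eta_t+\eta_t^2+\eta_t|\varphi_t|)$. These changes sum to $O(\beta^2)$, and $\varphi V=O(\beta)$ throughout. So after $t_0$, each phase moves $\chi$ by $O(\beta)$.

The total displacement is $O(|\varphi_0|+S\beta)=O(\beta_0)$. For small $\beta_0$, this closes the induction. ∎

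### A.4 Proof of Theorem 4.2

We use the following weak form of a resolvent bound of Davies & Simon (2006).

**Lemma A.5.** *Let $Q$ be an $n\times n$ matrix with $\|Q\|\le1$. If $\|(I-Q)v\|\le1/(6n)$ for some unit vector $v$, then $Q$ has spectral radius at least $1/2$.*

*Proof.* Otherwise $X=(I-Q)^{-1}$ exists, and its eigenvalues have modulus below $2$. The matrix $X+X^*=X^*(2I-Q-Q^*)X$ is positive semidefinite. Its Frobenius norm is therefore at most its trace, which is below $4n$.

In a Schur basis, $X$ is upper triangular and agrees with $X+X^*$ above the diagonal. Hence $\|X\|<2+4n\le6n$, which contradicts the hypothesis. ∎

*Proof of Theorem 4.2.* Fix a stage. Let $Z\in\mathbb R^{n\times m}$ hold its rescaled input features, and let $\Gamma=ZZ^\top$, so that $\operatorname{tr}\Gamma=1$. Let $K$ be the Gram matrix of the vectors $\phi_s(h_i)$. The identity $a_+b_++(-a)_+(-b)_+=(ab+|a||b|)/2$ gives

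$$K\succeq\Gamma/2,\qquad\operatorname{tr}K=1.$$

**One round.** Let $K_{ii}$ be the diagonal block of $K$ that belongs to client $i$, and put

$$L_i=\frac1J\sum_{j=0}^{J-1}(I-K_{ii}/J)^j .$$

Then $\tfrac12I\preceq L_i\preceq I$. A round with active set $\mathcal C$ multiplies the residual vector by $I-KM_t$. Here $M_t$ is block diagonal, with blocks $L_i/|\mathcal C|$ for $i\in\mathcal C$ and zero otherwise. Thus $0\preceq M_t\preceq I$ and $\mathbb EM_t\succeq I/(2N)$.

Put $G_t=K^{1/2}M_tK^{1/2}$, so that $0\preceq G_t\preceq I$. For every fixed $x$,

$$\mathbb E\|(I-G_t)x\|^2\le\|x\|^2-\frac{\|K^{1/2}x\|^2}{2N}. \tag{10}$$

**One stage before the last.** The residual is multiplied by $Q=K^{1/2}\tilde QK^{-1/2}$, where $\tilde Q$ is the product of the matrices $I-G_t$. Both $Q$ and $\tilde Q$ are independent of the head.

Let $\hat g=g/R$, and let $p$ and $p'$ be the initial and final predictions divided by $R$. Then

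$$p=Z\hat g,\qquad p'=Qp+(I-Q)y/R .$$

Every update of $A_s$ is $g$ times a row vector. So the output features are $Z+(p'-p)\hat g^\top$, and their Gram matrix is exactly

$$\Gamma'=\Gamma-pp^\top+p'p'^\top .$$

We track the scale-invariant potential

$$\Psi(\Gamma)=n\log(\operatorname{tr}\Gamma/n)-\log\det\Gamma\ \ge0,$$

whose initial value is at most $n\log\kappa$.

**The trace.** We have $\mathbb E\,pp^\top=\Gamma/m$, so $\mathbb E\,p^\top K^{-1}p\le2n/m$. Sum (10) along the trajectory from $K^{-1/2}p$, and average over the random stage length. This gives $\mathbb E\|Qp\|^2\le4Nn/(Tm)$.

By telescoping, $I-Q$ is a sum of fewer than $T$ terms $K^{1/2}\Pi K^{1/2}M_t$, where each $\Pi$ is a contraction. Hence $\|I-Q\|\le T$. Since $p$ has mean zero and is independent of $Q$, we obtain $\mathbb E\|p'\|^2\le5/(Cnm)$. Therefore

$$n\,\mathbb E\log\operatorname{tr}\Gamma'\le-\frac nm+\frac5{Cm}. \tag{11}$$

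**The determinant.** Put $b=p^\top\Gamma^{-1}p$ and $a=p'^\top\Gamma^{-1}p'$. The variable $b$ has law $\mathrm{Beta}(n/2,(m-n)/2)$. In particular $b<1$ almost surely, so $\Gamma'\succ0$. The matrix determinant lemma gives $\det\Gamma'\ge(1-b)(1+a)\det\Gamma$. Moreover,

$$-\mathbb E\log(1-b)\le\mathbb E\frac b{1-b}=\frac n{m-n-2}\le\frac nm+O\Big(\frac1{Cm}\Big). \tag{12}$$

Call the stage *bad* if $K$ has a unit eigenvector $v$ with eigenvalue $\lambda<\lambda_0:=1/(36n^2T)$. This is determined before the head is drawn.

In a bad stage, $(I-\tilde Q)v$ is the final value of the recursion

$$x_0=0,\qquad x_{t+1}=(I-G_t)x_t+G_tv .$$

Convexity of the square, applied in an eigenbasis of $G_t$, gives $\|x_{t+1}\|^2\le\|x_t\|^2+v^\top G_tv\le\|x_t\|^2+\lambda$. Hence $\|(I-\tilde Q)v\|\le1/(6n)$.

By Lemma A.5 and similarity, $\|\Gamma^{-1/2}Q\Gamma^{1/2}\|\ge1/2$. The matrix $\Gamma^{-1/2}Z$ has orthonormal rows. So, given $Q$, there are a vector $q$ with $\|q\|\ge1/2$ and a scalar $\nu$ such that

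$$a\ge(\langle q,\hat g\rangle+\nu)^2 .$$

By the Paley–Zygmund inequality, $\langle q,\hat g\rangle^2\ge\|q\|^2/(4m)$ with probability at least $3/16$. By symmetry, $a\ge1/(16m)$ with probability at least $3/32$. Thus, in a bad stage,

$$\mathbb E\log(1+a)\ge\frac1{400m}. \tag{13}$$

**Counting bad stages.** Combining (11)–(13), conditionally on the start of the stage,

$$\mathbb E\,\Psi(\Gamma')-\Psi(\Gamma)\le O\Big(\frac1{Cm}\Big)-\frac{\mathbf 1_{\rm bad}}{400m}.$$

Apply this to a process that keeps growing for $\bar S$ stages. It agrees with the actual run up to the start of stage $S$. Since $S$ is uniform and independent, stage $S$ is bad with probability at most

$$O(1/C)+400mn\log(\kappa)/\bar S\le0.05 .$$

Suppose stage $S$ is not bad, and let $r_t$ be its residual vector. We have $\|r_0\|\le R+1$. Applying (10) to $K^{-1/2}r_t$ gives

$$\mathbb E\|r_t\|^2\le\Big(1-\frac{\lambda_0}{2N}\Big)^t\frac{(R+1)^2}{\lambda_0}.$$

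This is at most $\epsilon/20$ once $t$ is a large constant times $N^2n^4\log(m/\epsilon)$. Markov's inequality gives the claimed accuracy, and the earlier stages take at most $\bar ST$ rounds. ∎
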